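# Battery Pooling in Autonomous Mobility-on-Demand Systems: A Tight Square-Root Law for Large Long-Range Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the order of the loss incurred when the batteries of an electric autonomous mobility-on-demand (AMoD) fleet are treated as one. Vehicles are identical, start fully charged, charge and discharge at constant rates, and can use a depot with unlimited plugs. The longest trip takes $D$ steps and a fraction $\delta\le 1/100$ of a battery, and operations last $H$ steps. First, we show that on any network, any schedule for $m$ vehicles that respects a single pooled battery can be executed by $(1+12\sqrt\delta)m+O(\sqrt{m\log H})$ real vehicles. The conversion is online, needs $D$ steps of notice, and succeeds with probability at least $1-1/H$. Second, when charging is at least as fast as discharging, we give a polynomial-time model predictive controller with horizon $O(D/\sqrt\delta)$. With $(1+O(\sqrt\delta))m+O(\sqrt{m\log H})$ vehicles and the same probability, it serves any timetable that $m$ electric vehicles can serve. For known arrivals, $O(\log NH)$ further vehicles for each of the $N$ stations suffice to match the optimal total waiting time. Finally, for each fixed such ratio of rates and small $\delta$, we show that the square root is tight. Pooling can underestimate the fleet by a factor $1+\Omega(\sqrt\delta)$, beating such a factor by any method is NP-hard, and a horizon of order $D/\sqrt\delta$ is necessary.

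## I. Introduction

Scheduling conventional vehicles for a fixed timetable is a network flow problem [2], and it can be solved for the taxi demand of an entire city [3]. The reason is that two vehicles at the same place and time are interchangeable. Electric vehicles are not, since each carries its own state of charge.

Zhang, Rossi, and Pavone [1] proposed a model predictive control (MPC) approach to electric AMoD that keeps a charge variable for every vehicle. They left the scaling of the resulting mixed integer program as an open problem. Their experiments contain a hint: waiting times stayed close to those of a fleet without charging constraints until the *average* charge was nearly exhausted. This suggests that a shared fleet behaves like one large battery. Such a claim is not obvious. Energy cannot pass between vehicles, the charged vehicles may be far from the customers, and exchanging two vehicles costs both time and energy.

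*Statement of contributions:* The objective of this paper is to prove this claim for arbitrary demand and to find the exact order of its error. We assume identical, initially full vehicles, linear charging, and a depot with unlimited plugs. The governing parameter is the fraction $\delta$ of a battery used by the longest trip. Our contribution is threefold.

First, for $\delta\le1/100$, we give a randomized online algorithm that turns any schedule for the pooled battery, announced one longest trip ahead, into a schedule for real vehicles. It enlarges the fleet by a factor $1+12\sqrt\delta$, plus a term of lower order in the fleet size. The bound does not depend on the demand, the number of stations, or the charging rate.

Second, if in addition charging is at least as fast as discharging, we derive polynomial-time algorithms. Up to the same order of error, the minimum electric fleet for a timetable is characterized by one energy inequality per time interval, and it is attained by an MPC algorithm that solves only minimum-cost flow problems. With logarithmically many further vehicles per station, we also match the optimal waiting cost of [1] for known arrivals.

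Third, for every fixed such ratio of rates and small $\delta$, we prove matching lower bounds on the pooling error, on the approximation ratio, and on the horizon. In particular, the asymptotic approximation threshold for electric fleet sizing is $1+\Theta(\sqrt\delta)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Tracking individual batteries therefore cannot improve the worst-case order of the error of an efficient algorithm.

Most earlier work keeps the state of charge in the model. Flow models on charge-expanded networks [4], [5] treat the fleet as a continuum. Afèche, Benjaafar, and Zhao [5] show in this setting that ignoring charge in repositioning and depot decisions can be arbitrarily costly. With discrete vehicles, electric scheduling problems are NP-hard [6] and are usually attacked by integer programming or column generation [7], [8]. We know of no earlier approximation ratio for general timetables that tends to one as the range grows.

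Fleet-average charge is used as a planning model, for example in [9]. Realizability guarantees for aggregate models are known for stationary batteries [10], where the controller divides the power among the units and no travel is involved. Closest to our work, Varma, Castro, and Maguluri [11] bound the fleet size through an aggregate energy balance. Under a stability assumption, they nearly attain their bound by dispatching so as to equalize charge. Their analysis concerns a deterministic large-scale model with spatially uniform demand, whereas ours holds for every demand sequence and network. We use several standard tools: randomly shifted grids, Dilworth's theorem [12], Hoeffding's inequality [13], iterated rounding with grouped constraints [14], [15], and the gap version of 3SAT-5 [16].

*Organization:* Section II presents the model and Section III formulates the problem. Section IV gives the algorithms and their guarantees, and Section V gives the lower bounds. Section VI discusses extensions and Section VII concludes. Proofs are in the Appendix.

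## II. Model

We use the discrete-time model of [1], with free initial positions and with limits on the number of plugs.

### A. Duties and schedules

There are $N$ stations. Travel from $i$ to $j\ne i$ takes an integer time $t_{ij}\in[1,D]$. Station $i$ has $h_i\in\{0,1,\dots,\infty\}$ plugs and unlimited parking. One station, the *depot*, has $h_i=\infty$. The basic model of [1] has $h_i=\infty$ everywhere. Step $t$ runs from time $t$ to time $t+1$, and the operating period consists of steps $0,\dots,H-1$, where $H\ge2$.

A *duty* is an itinerary for one vehicle, starting at time 0 at any station. Whenever it is at a station, it takes an *action*. It either parks for one step, plugged or unplugged, or it begins a *leg* to another station, loaded or empty. A time at which the duty is at a station is a *stop*. Consecutive stops are at most $D$ apart. Duties continue indefinitely, but loaded legs must end by time $H$. A *depot duty* stays plugged at the depot.

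A *schedule* is a collection of duties that uses at most $h_i$ plugs at station $i$ in each step.

### B. Charging constraints

The *power* $p_k(t)$ of duty $k$ in step $t$ is $-\alpha_d$ when it drives, $\alpha_c$ when it is plugged, and 0 otherwise, where $\alpha_c,\alpha_d>0$. We set
$$\delta=\alpha_dD .$$
A schedule of $m$ duties is *feasible* if the charges
$$q_k(0)=1,\qquad q_k(t+1)=\min\{1,\;q_k(t)+p_k(t)\}$$
are nonnegative up to time $H$. It can then be driven by $m$ real vehicles. An empty leg that is unfinished at time $H$ can simply be dropped.

A schedule is *pool-feasible* if the single quantity
$$E(0)=m,\qquad E(t+1)=\min\Big\{m,\;E(t)+\sum_kp_k(t)\Big\}$$
is nonnegative up to time $H$. For an interval $I$ of steps in the operating period, define the *gain* $g(I)=\sum_{t\in I}\sum_kp_k(t)$. Unrolling the recursion shows that pool-feasibility is equivalent to
$$g(I)\ge-m\quad\text{for every interval } I. \tag{1}$$
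Every feasible schedule is pool-feasible, because no vehicle loses more than one battery over an interval.

### C. Objectives

A *timetable* is a finite multiset of trips $(i,j,t)$ with $t+t_{ij}\le H$. A schedule *covers* it if the loaded legs are exactly these trips, each departing at its time $t$. The *minimum electric fleet* $m^*$ is the least number of duties in a feasible covering schedule.

Alternatively, customers may wait, as in [1]. Suppose $c_{ij}(t)$ customers arrive at $i$ for $j$ at time $t$, and $v_{ij}(t)$ loaded legs depart. The queues are $d_{ij}(t+1)=\sum_{\tau\le t}(c_{ij}(\tau)-v_{ij}(\tau))$ and must be nonnegative. The *waiting cost* is $J=\sum_{t=1}^H\sum_{i,j}d_{ij}(t)$. Its minimum over feasible schedules of $m$ duties is $J^*(m)$.

## III. Problem Formulation

Pooling relaxes the charging constraints, whatever the objective. Our main problem is to undo this relaxation.

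> **Battery Pooling Problem (BPP):** A pool-feasible schedule of $m$ duties is revealed with notice $D$: at time $t$, all actions that begin before $t+D$ are known. Using as few vehicles as possible, construct online a feasible schedule with the same loaded legs at the same times.

The given schedule must be independent of the algorithm's own random numbers, and is otherwise arbitrary. For timetables, a controller has *horizon* $t_{\rm hor}$ if at time $t$ it knows only the trips departing before $t+t_{\rm hor}$. Polynomial time means polynomial in $N$, $H$, $m$, the number of customers, and the encoding length of the remaining data.

We first record a structural property, which will give the persistent feasibility of our MPC algorithm. It does not involve batteries.

**Proposition III.1 (Splicing).** *Let $X$ and $Y$ be schedules of $m$ duties. Suppose that $X$ covers the trips of a timetable that depart before $\tau+2D$, and that $Y$ covers the whole timetable. Then some schedule of $m$ duties covers the whole timetable, agrees with $X$ on all actions begun before $\tau$, and has the same total power as $Y$ in every step $t\ge\tau+3D$.*

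## IV. Control of AMoD with a Pooled Battery

Throughout this section $\delta\le1/100$ and $\varepsilon=\sqrt\delta$. We fix a failure probability $\beta\in(0,1)$ and write
$$\Phi(m)=(1+12\sqrt\delta)\,m+12\sqrt{m\ln(3H/\beta)} .$$

### A. From the pooled battery to real vehicles

Our algorithm keeps the duties unchanged and lets vehicles relieve one another on them. Its parameters are
$$\omega=3\varepsilon+4\varepsilon^2,\qquad n=\Big\lceil\frac m{1-\omega}\Big\rceil,\qquad \alpha=\min\{\alpha_c,\;(1/\omega-1)\alpha_d\},$$
$$\Delta=(\alpha+\alpha_d)D,\qquad \eta=\frac{3\Delta}\varepsilon,\qquad \Lambda=\sqrt{\tfrac n2\ln(3H/\beta)},\qquad S=\lfloor2\varepsilon n+5\Lambda\rfloor .$$

Add $n-m$ depot duties to the schedule. For each of the $n$ duties define the *credited power*
$$p_k'(t)=\begin{cases}p_k(t)&\text{if } p_k(t)\le0,\\ \lambda(t)\min\{p_k(t),\alpha\}&\text{otherwise.}\end{cases}$$
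Here $\lambda(t)$ is the largest number in $[0,1]$ that keeps the pooled deficit
$$b(0)=0,\qquad b(t+1)=b(t)-\sum_kp'_k(t)$$
nonnegative. Finally, let
$$x_k(t)=\sum_{\tau<t}\big(\alpha-p'_k(\tau)\big),\qquad \bar x(t)=\frac1n\sum_kx_k(t)=\alpha t+\frac{b(t)}n,\qquad e(t)=\Big\lceil\frac{\bar x(t)}\Delta\Big\rceil .$$
Thus $x_k$ measures how far duty $k$ has fallen behind uninterrupted charging. We call $e(t)$ the *epoch* of time $t$.

**Algorithm 1 (Randomized relief).**

1. Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $[0,\eta)$. The *level* of duty $k$ is
$$\ell_k(t)=\Big\lfloor\frac{x_k(t)-\Delta e(t)+\theta_k}\eta\Big\rfloor .$$
2. Put one vehicle on each duty. Keep $2S$ reserve vehicles plugged at the depot, $S$ labeled *high* and $S$ labeled *low*.
3. At each stop $0<t\le H$ of a duty, compare its level with its level at the previous stop. If the level has risen, hand the duty to a high reserve vehicle and label the released vehicle low. If it has fallen, hand the duty to a low reserve vehicle and label the released vehicle high.
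4. A vehicle released in epoch $e$ drives to the depot and plugs in. It may be used for handovers in epochs $e+4$ and later.
5. A replacement leaves the depot so as to arrive exactly at its handover. Replacements needed by time $D$ start at the required station instead, unplugged. The algorithm fails if no usable vehicle has the required label.

A handover at time $t$ depends only on actions begun before $t$. It is therefore known $D$ steps ahead, or at time 0 if $t\le D$.

**Theorem IV.1 (Battery pooling).** *Suppose $\delta\le1/100$. For every network, every $\alpha_c>0$, and every pool-feasible schedule of $m$ duties, Algorithm 1 uses at most $\Phi(m)$ vehicles and solves the BPP with probability at least $1-\beta$.*

The key idea is that a duty consuming more than average turns high vehicles into low ones, while a duty consuming less than average does the opposite. The random offsets make these two flows nearly cancel at all times, and they prevent the handovers from bunching. Increasing $\eta$ makes handovers rarer but leaves more of each battery unusable. Balancing these two losses gives the square root.

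**Remark IV.2.** The theorem also applies when customers give no notice. Take any causal dispatcher that produces pool-feasible schedules, run it in simulation, and execute its actions $D$ steps later through Algorithm 1. This is again causal. With $H+D$ in place of $H$, the same guarantee holds and each customer is served exactly $D$ steps later.

### B. MPC for timetables

Let $G_m(I)$ be the largest gain $g(I)$ among all schedules of $m$ duties that cover the timetable, ignoring batteries. Set $G_m(I)=-\infty$ if there is no such schedule. Define
$$m^\circ=\min\{m:\ G_m(I)\ge-m\ \text{ for every interval } I\}.$$
Different intervals may use different schedules. The condition persists when $m$ increases, and (1) gives $m^\circ\le m^*$.

Computing $G_m(I)$ is a minimum-cost flow problem on the nodes $(i,t)$. Trips impose lower bounds on the travel arcs, plugged parking arcs have capacity $h_i$, and integral flows decompose into duties. Hence $m^\circ$ is computable in polynomial time. The optimization in the next algorithm is a flow problem of the same kind.

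**Algorithm 2 (MPC with a pooled battery).** Given $m$, let $T=\lceil D/\varepsilon\rceil$. For $\tau=0,T,2T,\dots$, do the following at time $\max\{0,\tau-D\}$.

1. Continue the $m$ duties from their actions begun before $\tau$, covering the trips that depart in $[\tau,\tau+T+2D)$ and maximizing the gain over the block $[\tau,\tau+T)$. For $\tau=0$, also choose the starting stations.
2. Commit to the actions that begin before $\tau+T$.

Pass the committed actions, together with $\lceil11\varepsilon m\rceil$ depot duties, to Algorithm 1.

**Theorem IV.3 (Near-minimal fleet).** *Suppose $\delta\le1/100$ and $\alpha_c\ge\alpha_d$. Algorithm 2 runs in polynomial time, has horizon $T+3D\le1.4D/\sqrt\delta$, and uses at most*
$$(1+37\sqrt\delta)\,m+23\sqrt{m\ln(3H/\beta)}$$
*vehicles. For every timetable with $m^\circ\le m$, it produces a feasible covering schedule with probability at least $1-\beta$. In particular,*
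$$m^\circ\le m^*\le(1+37\sqrt\delta)\,m^\circ+23\sqrt{m^\circ\ln(6H)} .$$

The key idea is that, by Proposition III.1, each block can imitate any covering schedule after $3D$ steps. One closed-loop schedule is therefore nearly optimal for all intervals at once.

**Remark IV.4.** Suppose all stations have unlimited plugs. Let $W_m(I)$ be the least total driving time within $I$ of $m$ conventional vehicles covering the timetable. The condition defining $m^\circ$ becomes
$$(\alpha_c+\alpha_d)\,W_m(I)\le m\,(1+\alpha_c|I|)\quad\text{for every } I .$$
Up to the error in Theorem IV.3, this is the entire effect of the charging rate on the fleet size. The effect of the charging rate was studied in [1] by simulation.

### C. Waiting customers

When customers may wait, the departure times must be chosen too. Pooling leaves a linear program with $O(N^2H)$ variables, regardless of the fleet size. We round it with few additional vehicles.

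**Theorem IV.5 (Optimal waiting cost).** *Suppose $\delta\le1/100$, $\alpha_c\ge\alpha_d$, and the arrivals over the operating period are known. There is a polynomial-time algorithm that, with probability at least $1-\beta$, returns a feasible schedule with $J\le J^*(m)$. It uses at most $\Phi(m+O(N\log NH))$ vehicles.*

## V. Performance Limitations

In this section the ratio $\kappa=\alpha_c/\alpha_d\ge1$ is a fixed rational number, and constants may depend on it. All instances have unlimited plugs at every station, and their travel times form a symmetric metric.

### A. Effect of battery range

**Theorem V.1 (Tightness and hardness).** *There are $c,\delta_0>0$ such that the following hold for every rational $0<\delta\le\delta_0$, on instances with $D=4$ and $H=O(1/\delta)$.*

1. *For arbitrarily large $m$, some timetable has a pool-feasible covering schedule of $m$ duties, yet $m^*>(1+c\sqrt\delta)m$.*
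2. *Given a timetable and $m$, it is NP-hard to distinguish $m^*\le m$ from $m^*>(1+c\sqrt\delta)m$. This remains true when $m$ exceeds any fixed bound.*

Part 1 shows that the term $\sqrt\delta\,m$ in Theorem IV.1 is necessary, even offline. By part 2, no randomized polynomial-time algorithm guarantees $(1+\frac c2\sqrt\delta)m^*+o(m^*)$ vehicles unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The key idea is to drain the fleet and then require a group of driving vehicles to hand its work to a group of charging vehicles. They can do so for free if a given formula is satisfiable. Otherwise the operator must add vehicles, either to carry extra energy or to perform reliefs.

### B. Effect of the horizon

**Theorem V.2 (Necessary horizon).** *There are $c,m_0>0$ and a five-station network with $D=2$ for which the following holds. Let $2\le t_{\rm hor}\le c/\delta$ and let $m\ge m_0$ be even. Then there is a random timetable, with $H=O(t_{\rm hor}/\delta)$, that always has a pool-feasible covering schedule of $m$ duties. Any controller with horizon $t_{\rm hor}$ that covers it feasibly with probability at least $1/2$ needs at least $(1+c/t_{\rm hor})m$ vehicles.*

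By Theorem IV.1, these timetables have $m^*\le(1+12\sqrt\delta+o(1))m$ as $m\to\infty$. A ratio of $1+O(\sqrt\delta)$ thus requires $t_{\rm hor}=\Omega(D/\sqrt\delta)$, whatever the computing power. The quantity $D/\sqrt\delta$ is the geometric mean of the longest travel time $D$ and the driving range $1/\alpha_d$.

## VI. Additional Model Extensions

The proof of Theorem IV.1 uses little about the duties, and it covers the following variants without change.

1. **Finite depot.** The added duties and the reserve use at most one depot plug per added vehicle. It is enough to install that many new plugs.
2. **Variable power and the smart grid.** The power may be any value in $[-\alpha_d,0]$ while driving and in $[-\alpha_d,\alpha_c]$ while parked, provided it is known $D$ steps ahead and the depot supplies $\alpha_c$. This allows slower chargers, route-dependent consumption, and discharge to the grid.
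3. **Customer priorities.** Loaded legs keep their times. Any deadline, priority, or revenue determined by these legs is preserved. The cost of empty driving is not preserved, since reliefs add to it.

## VII. Conclusions and Future Work

We showed that a large shared fleet with linear charging, full initial batteries, and a depot acts as one battery, up to a relative error of order $\sqrt\delta$ in its size. When charging is at least as fast as discharging, the same order is the approximation threshold for electric fleet sizing, and a flow-based MPC algorithm attains it with a horizon of optimal order.

Several questions remain. First, our results are informative only for small $\delta$. The constants are too large to size a fleet whose longest trip uses several percent of a battery, and the sharp constant is unknown. Second, we do not know whether the term $\sqrt{m\log H}$, or the delay in Remark IV.2, can be removed. Third, with nonlinear charging curves the total power depends on how charge is distributed across the fleet, so a different relaxation is needed.

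## Appendix

### A. Proof of Proposition III.1

Call the first stop at or after $\tau$ of each duty of $X$ a *source*. Call the first stop at or after $\tau+2D$ of each duty of $Y$ a *sink*. Consider the $m$ sources, the $m$ sinks, and the trips departing in $[\tau,\tau+2D)$. Each has a start and an end in space and time, and these coincide for sources and sinks.

Write $u\prec v$ if $u$ is not a sink, $v$ is not a source, and a duty can get from the end of $u$ to the start of $v$. This is a strict partial order, since trips take positive time and can also be driven empty.

Sources occur before $\tau+D$, so every source precedes every sink. An antichain therefore contains no sink or contains no source. The duties of $X$ partition the sources and trips into $m$ chains. The duties of $Y$ do the same for the trips and sinks. Hence every antichain has at most $m$ elements.

Dilworth's theorem [12] states that a finite poset whose largest antichain has $m$ elements can be partitioned into $m$ chains. The sources and the sinks are antichains of size $m$, so each of these chains begins at a source and ends at a sink.

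For each chain, follow $X$ to its source, follow the chain without plugging in, and then follow $Y$ from its sink. This covers all trips. From time $\tau$ on, the plugs used are a subset of those used by $Y$. All sinks occur before $\tau+3D$, so from then on the total power is that of $Y$. ∎

### B. Proof of Theorem IV.1

*Step 1: the enlarged pool keeps a margin.* Let $\kappa'=\alpha/\alpha_d$. The parameters satisfy
$$\eta+4\Delta=(1+\kappa')\omega\le1,\qquad n-m\ge\omega n .$$
It follows that
$$m-(n-m)\kappa'=n-(n-m)(1+\kappa')\le n(1-\eta-4\Delta). \tag{2}$$

By the choice of $\lambda(t)$, we have $b(t+1)=\max\{0,\,b(t)-\sum_k\min\{p_k(t),\alpha\}\}$. Thus $b(t)$ is either 0 or the loss $-\sum_{\tau\in I}\sum_k\min\{p_k(\tau),\alpha\}$ over some interval $I$.

If $\alpha=\alpha_c$, then by (1) this loss is at most
$$m\min\{1,\alpha_d|I|\}-(n-m)\kappa'\alpha_d|I|\le\max\{0,\;m-(n-m)\kappa'\}.$$
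If $\alpha<\alpha_c$, then $\eta+4\Delta=1$, and by (2) the loss is at most $\alpha_d|I|\,(m-(n-m)\kappa')\le0$. In both cases $b(t)/n\le1-\eta-4\Delta$.

Put $U(t)=\Delta(e(t)+1)$, so that $\bar x(t)+\Delta\le U(t)<\bar x(t)+2\Delta$. Since $\bar x(t)=\alpha t+b(t)/n$, we obtain
$$\alpha t+\Delta\le U(t),\qquad U(t)+\eta+2\Delta\le\alpha t+1 . \tag{3}$$
Each $x_k$ is nondecreasing and rises by at most $\Delta$ in $D$ steps. The same is therefore true of $\bar x$ and $U$. As $\Delta<\eta$, a level changes by at most one between consecutive stops.

*Step 2: no battery runs out while the reserve lasts.* Define the *lag* of a vehicle with charge $q(t)$ as $z(t)=\alpha t+1-q(t)$. By (3), its charge is nonnegative whenever
$$z(t)\le U(t)+\eta+2\Delta. \tag{4}$$
A step with power $p$ gives $z(t+1)=\max\{\alpha(t+1),\,z(t)+\alpha-p\}$. This has three consequences.

- A leg raises the lag by at most $\Delta$.
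- Charging at the depot from $t$ to $t'$ gives $z(t')\le\max\{\alpha t',z(t)\}$.
- Following duty $k$ between consecutive stops $t<t'$ gives $z(t')\le\max\{\alpha t',\,z(t)+x_k(t')-x_k(t)\}$, because $p_k\ge p'_k$.

Define the *allowance*
$$y_k(t)=x_k(t)+\theta_k+\Delta-\eta\,\ell_k(t)\in[U(t),\,U(t)+\eta).$$
We show by induction on time that the vehicle continuing duty $k$ from a stop $t$ has $z(t)\le y_k(t)$. This holds at time 0, where $z=0$.

Let $t<t'$ be consecutive stops, and set
$$\tilde y=y_k(t)+x_k(t')-x_k(t)=y_k(t')+\eta\,(\ell_k(t')-\ell_k(t)).$$
Then
$$\alpha t'\le U(t')-\Delta\le U(t)\le\tilde y<U(t)+\eta+\Delta .$$
In particular, the vehicle that arrives has lag at most $\tilde y$. If the level is unchanged, then $\tilde y=y_k(t')$ and the claim persists. Otherwise there are two cases.

- *The level rises.* The released low vehicle has lag at most $U(t')+\eta+\Delta$. The claim persists if the high replacement has lag at most $U(t')$.
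- *The level falls.* The released high vehicle has lag at most $\tilde y=y_k(t')-\eta<U(t')$. Since $y_k(t')=\tilde y+\eta$, the claim persists if the low replacement has lag at most $U(t')+\eta-\Delta$.

A replacement from the initial reserve has lag at most $\alpha t'+\Delta\le U(t')$, which meets both requirements.

Any other replacement was released at a time $t_0$ with $U(t_0)\le U(t')-4\Delta$. Then $t'-t_0>3D$, which leaves time to travel through the depot. If its lag at release was $z_0$, it arrives with lag at most
$$\max\{z_0+\Delta,\alpha t'\}+\Delta\le\max\{z_0+2\Delta,\;U(t')\}.$$
For a high vehicle, $z_0\le U(t_0)$, so this is at most $U(t')$. For a low vehicle, $z_0\le U(t_0)+\eta+\Delta$, so it is at most $U(t')+\eta-\Delta$. The induction is complete.

A vehicle on a duty therefore always has $z\le U+\eta+\Delta$, and a vehicle returning to the depot has $z\le U+\eta+2\Delta$. Both satisfy (4). A vehicle at the depot loses no charge. A vehicle driving to a handover has at least the charge with which it will arrive. Hence all charges are nonnegative. Outside the depot, plugs are used exactly as in the given schedule.

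*Step 3: the reserve lasts.* Let $F^+(t)$ and $F^-(t)$ count the handovers up to time $t$ caused by rises and by falls. Put $\nu=n\Delta/\eta=\varepsilon n/3$.

Let $\sigma_k$ be the last stop of duty $k$ at or before $t$. Since $\ell_k(0)=0$,
$$F^+(t)-F^-(t)=\sum_k\ell_k(\sigma_k).$$
The summands are independent. Each lies in an interval of length one and has mean $(x_k(\sigma_k)-\Delta e(\sigma_k))/\eta$. Moreover, $|x_k(\sigma_k)-x_k(t)|\le\Delta$ and $|\Delta e(\sigma_k)-\bar x(t)|\le\Delta$. As $\sum_k(x_k(t)-\bar x(t))=0$, the mean of the sum is at most $2\nu$ in absolute value.

A level can fall between consecutive stops only if the epoch increases between them. For each epoch, a duty thus has at most one stop in that epoch at which a fall is possible, and this stop does not depend on the offsets. The fall has probability at most $\Delta/\eta$, since $x_k-\Delta e$ decreases by at most $\Delta$. The number of falls in an epoch is therefore a sum of $n$ independent indicators, with mean at most $\nu$.

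By Hoeffding's inequality [13], a sum of $n$ independent variables, each confined to an interval of length one, exceeds its mean by $\Lambda$ with probability at most $\exp(-2\Lambda^2/n)=\beta/(3H)$. The same bound holds for the lower tail. There are $H$ positive times and at most $H$ positive epochs. So with probability at least $1-\beta$,
$$|F^+(t)-F^-(t)|\le2\nu+\Lambda\ \text{ for all } t,\quad\text{and each epoch has at most }\nu+\Lambda\text{ falls.} \tag{5}$$

Assume (5). Given $t$, let $t_0$ be the last time with $e(t_0)\le e(t)-4$, or $t_0=0$ if there is none. Then $F^-(t)-F^-(t_0)\le4(\nu+\Lambda)$. By time $t$, the requests for high and for low vehicles exceed the usable released vehicles by, respectively,
$$F^+(t)-F^-(t_0)=[F^+(t)-F^-(t)]+[F^-(t)-F^-(t_0)],$$
$$F^-(t)-F^+(t_0)=[F^-(t)-F^-(t_0)]+[F^-(t_0)-F^+(t_0)].$$
Both are integers no larger than $6\nu+5\Lambda$, hence no larger than $S$. Assigning replacements in chronological order therefore never fails.

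*Step 4: the number of vehicles.* The algorithm uses $n+2S\le(1+4\varepsilon)n+10\Lambda$ vehicles. For $\varepsilon\le0.1$ we have $\omega\le3.4\varepsilon$, $n\le2m$, and $1+4\varepsilon\le(1+12\varepsilon)(1-3.4\varepsilon)$. The total is at most
$$(1+12\varepsilon)m+1.4+10\sqrt{m\ln(3H/\beta)}\le\Phi(m).\qquad∎$$

### C. Proof of Theorem IV.3

Let $Y$ be any covering schedule of $m$ duties. One exists because $m\ge m^\circ$. For $\tau=0$, the schedule $Y$ supplies a candidate solution. For $\tau>0$, the previous plan covers the trips departing before $\tau+2D$, so Proposition III.1 supplies a candidate whose total power differs from that of $Y$ in at most $3D$ steps of the block.

By induction, every optimization is feasible and the committed schedule covers the timetable. The total powers of two schedules differ by at most $m(\alpha_c+\alpha_d)\le2m\alpha_c$ per step. In every block, the committed gain is therefore at least that of $Y$ minus $6Dm\alpha_c$. This holds for all $Y$ simultaneously.

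Fix an interval $I$. If $\alpha_d|I|\le1$, the committed schedule has $g(I)\ge-m$ trivially. Otherwise choose $Y$ attaining $G_m(I)\ge-m$. The interval consists of at most $|I|/T$ whole blocks and fewer than $2T$ other steps, so
$$g(I)\ge-m-2m\alpha_c\Big(\frac{3D|I|}T+2T\Big).$$
Here $D/T\le\varepsilon$, and $T\le\alpha_dT|I|\le(\varepsilon+\delta)|I|\le1.1\varepsilon|I|$. Hence
$$g(I)\ge-m-10.4\,\varepsilon m\alpha_c|I| .$$
The $\lceil11\varepsilon m\rceil$ depot duties make up the last term. The enlarged schedule thus satisfies (1), and it is revealed with notice $D$.

It has $m'\le\min\{(1+11\varepsilon)m+1,\;3m\}$ duties. Theorem IV.1 applies, and
$$\Phi(m')\le(1+37\varepsilon)m+23\sqrt{m\ln(3H/\beta)} .$$
The horizon is $T+3D\le D/\varepsilon+4D\le1.4D/\varepsilon$. Taking $m=m^\circ$ and $\beta=1/2$ gives the upper bound on $m^*$. ∎

### D. Proof of Theorem IV.5

*Relaxation.* Use nonnegative real variables $v_{ij}(t)$ and $w_{ij}(t)$ for loaded and empty departures, with $v_{ij}(t)=0$ if $t+t_{ij}>H$. Let $r_i\ge0$ be the initial number at station $i$, with $\sum_ir_i=m$. The number $P_i(t)$ parked at $i$ in step $t$ equals $r_i$ plus the arrivals minus the departures at $i$ up to time $t$. Let $f_i(t)$ be the number plugged. Minimize $J$ subject to $d_{ij}(t)\ge0$, $E(0)=m$, and
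$$0\le f_i(t)\le\min\{P_i(t),h_i\},$$
$$0\le E(t+1)\le\min\Big\{m,\;E(t)+\alpha_c\sum_if_i(t)-\alpha_d\Big(m-\sum_iP_i(t)\Big)\Big\}.$$
This linear program has value at most $J^*(m)$. Fix an optimal solution. Its gain over every interval is at least $-m$.

*Units.* Cut each sequence $v_{ij}(\cdot)$ and $w_{ij}(\cdot)$ chronologically into units of mass one. Complete the last unit with a dummy option, "never depart." Each unit is then a probability vector over its options. Each sequence has at most two fractional entries per time, plus one dummy, so at most $6N^2H$ entries are fractional.

The $s$-th unit of $v_{ij}$ has real options only at times by which the cumulative flow exceeds $s-1$. At least $s$ customers have arrived by such a time. Any choice of one option per unit therefore keeps $d_{ij}\ge0$.

*Rounding.* We group constraints as in [14], [15]. Suppose $V$ entries are fractional, and freeze the others. Each fractional entry causes at most two events, a departure and an arrival. At each station, sort these events by time and cut them into groups of eight, ignoring an incomplete last group.

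Minimize $J$ over nonnegative values of the $V$ entries, preserving the sum of each unit and the signed sum of each group. There are at most $V/2+V/4$ equations, so an optimal vertex has at most $3V/4$ nonzero entries among the $V$. The cost does not increase. Each $P_i(t)$ changes by at most 7, since it involves whole groups and at most seven other events.

After $O(\log NH)$ rounds all entries are integral, and each $P_i(t)$ has changed by at most an integer $B=O(\log NH)$.

*Schedule.* Start $\lceil r_i\rceil+B$ duties at station $i$. The number parked there is always an integer at least the original $P_i(t)$. The rounded flow thus decomposes into duties, and $\lceil f_i(t)\rceil$ of them can be plugged.

The number driving exceeds its original value by at most $NB$. Add $NB$ depot duties. Since $\alpha_c\ge\alpha_d$, the total power in every step is now at least that of the linear program. We obtain a pool-feasible schedule with $J\le J^*(m)$ and at most $m+N(2B+1)$ duties. Theorem IV.1 completes the proof. ∎

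### E. Proof of Theorem V.1

Consider formulas in which every clause has three literals on distinct variables and every variable occurs in exactly five clauses. Feige [16] showed that, for some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses. Given such a formula, let $m$ be ten times the number of variables. There are then $m/6$ clauses.

Measure energy in units of $\alpha_d$. A battery holds $R=4/\delta$, driving uses 1 per step, and charging gives $\kappa$ per step. Let $k=\lfloor\sqrt R\rfloor$.

*Network.* There are hubs $A,B,A',B'$, a station $Z$, and private stations introduced below. Distances are 4 unless declared to be 2. Each hub also has a twin, which is at distance 1 from it and has the same distances to all other stations. This is a metric.

Time is divided into *rounds* of four steps. Exactly $m$ trips depart at the start of each round, and none at other times. A *heavy tour* takes two rounds and consists of a trip from a hub to $Z$ and a trip back. It uses 8 units. A *light tour* is the same with the twin in place of $Z$. It gains $g_0=6\kappa-2\ge4$ units if the vehicle charges while parked.

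*Timetable.* Let $n_0=\lfloor(R-13)/8\rfloor$ and $n_1=\lceil16k/(8+g_0)\rceil$. For small $\delta$ we have $n_1\le n_0$. There are four consecutive phases.

1. At $B$ there are $m/2$ parallel sequences of $n_0$ heavy tours. At $A$ there are $m/2$ parallel sequences of $n_0-n_1$ heavy tours followed by $n_1$ light tours. This phase ends at time $t_1=8n_0\le R$.
2. There are $m/2$ parallel sequences of $2k$ heavy tours at $A$, and $m/2$ parallel sequences of $2k$ light tours at $B$.
3. Three rounds encode the formula, as described next.
4. There are $m/6$ parallel sequences of $k$ heavy tours at $A'$, and $5m/6$ parallel sequences of $k$ light tours at $B'$.

The rounds of phase 3 consist of *entry*, *literal*, and *exit* trips. Each has length 2, and its endpoints are private stations unless specified otherwise. To *link* a trip to one in the next round, we set the distance from the end of the first to the start of the second to 2. Within this phase, a vehicle can serve trips in consecutive rounds exactly when they are linked.

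- Each variable $\xi$ has entry trips $0,\dots,9$. The even ones start at $A$ and the odd ones at $B$.
- It also has literal trips $0,\dots,9$. The odd ones are labeled $\xi$ and the even ones $\neg\xi$. Entry trip $i$ is linked to literal trips $i$ and $i+1\pmod{10}$.
- Each occurrence of a literal in a clause is assigned its own literal trip with that label. The clause has three exit trips, one ending at $A'$ and two at $B'$. Each of its three literal trips is linked to all three.
- Every remaining literal trip is linked to its own exit trip, which ends at $B'$.

The entry links of a variable form a 20-cycle, which has exactly two perfect matchings. One sends the vehicles from $B$ to the trips labeled $\xi$. The other sends them to the trips labeled $\neg\xi$.

*Satisfiable formulas.* Use $m$ vehicles, one per sequence, plugged whenever parked. For small $\delta$, no battery ever refills completely. At time $t_1$, the vehicles at $B$ have charge in $[13,21)$, and those at $A$ have charge between $16k+13$ and $16k+O(1)$. After phase 2, they have at least $8k+13$ and 13, respectively. Phase 3 uses at most 12.

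Send the vehicles from $B$ to the true literals, and in each clause send one of them to $A'$. It has the $8k$ units needed for phase 4. Every other vehicle has the one unit needed to begin its light tours. Hence $m^*\le m$.

For an arbitrary formula, any choice of matchings gives a covering schedule of $m$ duties. Its total power in each step equals that of the $m$ charge profiles just described. It is therefore pool-feasible.

*Formulas far from satisfiable.* Consider a feasible covering schedule with $m+s$ vehicles, where necessarily $s\ge0$. In phase 1, the schedule above has no empty legs and wastes no charge. Each additional vehicle contributes at most $R+\kappa t_1$. The total charge at time $t_1$ is thus at most
$$8km+O(m+sR). \tag{6}$$

Call a vehicle *regular* if it serves a trip in each of the $6k+3$ rounds after $t_1$. Exactly $s$ vehicles miss each round, so the number $r$ of irregular vehicles is at most $s(6k+3)$.

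A regular vehicle cannot switch between heavy and light tours within phase 2 or phase 4, or change hubs on entering or leaving phase 3. Such a move takes four steps, and at most three are free. Thus a regular vehicle that enters from $A$ has driven throughout phase 2, and needs charge at least $16k$ at time $t_1$. There are at least $m/2-r$ such vehicles. If one of them also exits to $A'$, it needs at least $24k-O(1)\ge22k$.

Call a variable *clean* if all its entry trips are served by regular vehicles. These vehicles then follow one of the two perfect matchings. Assign the variable so that the vehicles from $B$ serve true literals. Assign the other variables, of which there are at most $r$, arbitrarily.

At least $\gamma m/6$ clauses are false. At most $5r$ of them contain a variable that is not clean, and at most $r$ have their exit to $A'$ served by an irregular vehicle. In each remaining false clause, that exit is served by a regular vehicle that came through a false literal, and hence from $A$. The total charge at time $t_1$ is therefore at least
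$$16k\Big(\frac m2-r\Big)+6k\Big(\frac{\gamma m}6-6r\Big)=8km+\gamma km-52kr .$$
Since $kr=O(sR)$, comparison with (6) gives $\gamma km\le O(m+sR)$. For small $\delta$ this forces $s=\Omega(km/R)=\Omega(\sqrt\delta\,m)$.

Taking disjoint copies of the formula preserves both cases and makes $m$ arbitrarily large. This proves part 2. The timetables built from formulas of the second kind prove part 1. ∎

### F. Proof of Theorem V.2

Write $h=t_{\rm hor}$ and measure energy in units of $\alpha_d$, so that a battery holds $R=2/\delta$. The stations are $O,O',A,B,C$. The pairs $OO'$, $AC$, and $BC$ are at distance 1, and all other pairs are at distance 2.

*Timetable.* There are $n$ periods, where $n$ is the least even integer with $n\ge16R$. Each has length $L=h+5+2\lceil\kappa h\rceil$. With times measured from the start of a period, its trips are:

- at time 0, $m/2$ trips from $O$ to $A$ and $m/2$ trips from $O$ to $B$;
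- at time 3, $m/2$ trips from $C$ to $O$;
- at time $h+3$, $m/2$ trips from $X$ to $O$, where $X\in\{A,B\}$ is uniform and independent across periods;
- from time $h+5$ on, $\rho\le m\lceil\kappa h\rceil$ round trips $O\to O'\to O$, in consecutive batches of at most $m$.

With foresight, $m$ duties cover the period by sending the vehicles that are not at $X$ to $C$. They gain
$$\kappa mL-(1+\kappa)(4.5m+2\rho).$$
This is nonnegative for $\rho=0$ and negative for $\rho=m\lceil\kappa h\rceil$. Choose $\rho$ so that it lies in $[0,2(1+\kappa))$. Any interval consists of whole periods and fewer than $2L$ other steps. The schedule is thus pool-feasible if $2L\le R$, which holds when $h\le c/\delta$ for a small constant $c$.

*Empty driving.* Consider a controller with $m+s$ vehicles. We may assume $0\le s\le m/6$. In a given period, call the $m$ vehicles that serve the trips at time 0 the *main* vehicles. If the period is covered, at least $m/2-s$ of them drive empty to $C$ at time 2.

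Let $n_A$ and $n_B$ count the main vehicles that reach $A$ and $B$ at time 2 and do not leave for $C$ at that time. Then $n_A+n_B\le m/2+s$. At least $m/2-s-n_X$ of the trips from $X$ are served by main vehicles that enter $X$ by an empty leg in this period.

Call the period *bad* if $X$ is the station with the smaller count, taking $A$ in case of a tie or of an earlier failure. A covered bad period has at least $m/4-3s/2$ empty legs into $X$.

The counts are fixed before $X$ is revealed, so the number of bad periods is binomial with parameters $n$ and $1/2$. Since $n$ is even, this number is at least $n/2$ with probability greater than $1/2$. If the controller succeeds with probability at least $1/2$, then some successful run has at least $n/2$ bad periods. The total driving time in that run is at least
$$n\Big(4.5m+2\rho+\frac m8-\frac{7s}4\Big).$$

*Energy balance.* The gain of this run is at least $-(m+s)R\ge-n(m+s)/16$. By the choice of $\rho$,
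$$-\frac{m+s}{16}\le2(1+\kappa)+\kappa sL-(1+\kappa)\Big(\frac m8-\frac{7s}4\Big).$$
Since $\kappa\ge1$ and $L=O(h)$, this gives $3m/16\le O(1+sh)$. For $m\ge m_0$ we conclude that $s\ge cm/h$. ∎
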